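# Nonconvex Delayed Mean-Field Social Optimization: The Rational Rank of the Input Delays Governs the Worst-Case Loss from Decentralization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ cooperating agents with nonlinear stochastic delay dynamics, coupled through delayed averages of their states and controls. The control set is compact, the data are Lipschitz, and the drift, diffusion and running cost are bounded. No convexity, smallness or ellipticity is assumed. The agents share finitely many constant input delays, which span a space of dimension $r$ over $\mathbb Q$.

We prove that the loss per agent caused by decentralization decays polynomially in $N$, with a worst-case exponent of order $1/r$. If the controls act only on the costs, the exponent is exactly $1/\max\{2,r-1\}$. If they also act on the drift, it lies between $1/(r+3)$ and $1/\max\{2,r-1\}$. If they also act on the diffusion, it lies between $1/(2r+4)$ and $1/\max\{2,2r-2\}$. The lower bounds on the loss use identical agents and hold for every choice of delays, provided that the horizon is at least $13$ times the largest input delay. They come from Reed–Muller codewords that a central planner transmits through the average control.

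## 1 Introduction

This section fixes the notation, explains the question, and states the problem and the results.

### 1.1 Notation

Fix $T>0$ and independent $d$-dimensional Brownian motions $W_1,\dots,W_N$, where $N\ge2$. Let $\mathcal F_t$ be their augmented filtration, and $\mathcal F^i_t$ that of $W_i$. We write $\operatorname{av}_i$ for $\frac1N\sum_{i=1}^N$, and a superscript $(N)$ denotes the same average. The symbol $|\cdot|$ stands for Euclidean norm, cardinality or Lebesgue measure.

The input delays are $0=\theta_0<\theta_1<\dots<\theta_p$, with $p\ge1$. The state delays are $0=\delta_0<\dots<\delta_{p'}$. Put
$$\Gamma=\mathbb Z\theta_1+\dots+\mathbb Z\theta_p,\qquad r=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{\theta_1,\dots,\theta_p\},\qquad D=r-1 .$$
We call $r$ the *rational rank*. Almost every choice of delays has $r=p$.

Positive constants $c,C$ may depend on $T$, the delays, the dimensions, the control set and the constant $C_0$ below. They never depend on $N$, on a strategy, or on a discretization parameter.

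### 1.2 Motivation

In social optimization, weakly coupled agents minimize the sum of their costs. A centralized strategy uses every agent's noise, whereas a decentralized one lets each agent use only its own. The basic question, studied for linear-quadratic (LQ) models in [9], is how much this restriction costs per agent.

Nie, Wang and Wu [18] formulate a nonlinear model in which delayed averages of states and controls enter the drift, the diffusion and the cost. They then specialize to an LQ model with one input delay, whose diffusion contains only the agent's own controls. After solving a consistency system under a smallness condition, they obtain a loss of order $N^{-1/2}$, plus an error from the frequencies of the agent types. Their nonlinear problem is the subject of this paper.

Much is known when the controls are not delayed. Qualitative limit theorems are proved in [13, 6], and in [5] for interaction through the controls. Jackson and Lacker [11] compare centralized and distributed controls under convexity. Rates without convexity are obtained in [3, 4], and Munoz [17] proves the optimal rate $N^{-1/n}$ for Wasserstein-Lipschitz costs and additive noise in state dimension $n\ge3$. For path-dependent states and uncontrolled diffusion, Laurière and Talbi [14] obtain a logarithmic rate. These works allow more general dependence on the empirical law than we do, but they do not treat pointwise delays in a continuous-time control.

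Such delays create a new difficulty. The average control has no regularity in time, so a planner can make it carry any amount of information about the noises. Input delays let an agent combine its values at the times $t+\gamma$, $\gamma\in\Gamma$. Within $[0,T]$ these times form a lattice of dimension $r-1$. We show that this dimension plays the role that the state dimension plays in [17]. Incommensurate delays are known to complicate relaxation in deterministic control [20], but we know of no earlier result linking them to mean-field rates.

### 1.3 Problem Formulation

Set
$$X_i(t)=(x_i(t-\delta_l))_{l=0}^{p'},\qquad U_i(t)=(u_i(t-\theta_j))_{j=0}^p,\qquad Y_i=(X_i,U_i,X^{(N)},U^{(N)}).$$
The state $x_i\in\mathbb R^n$ of agent $i$ satisfies
$$dx_i(t)=b_i(t,Y_i(t))\,dt+\sigma_i(t,Y_i(t))\,dW_i(t),\tag{1}$$
with $x_i=x_i^0$ on $(-\infty,0]$ and $u_i=u^0$ on $(-\infty,0)$. The individual cost and the social cost per agent are
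$$\mathcal J_i(u)=\mathbb E\Big[\int_0^Tf_i(t,Y_i(t))\,dt+\Phi_i\big(x_i(T),x^{(N)}(T)\big)\Big],\qquad \mathcal J=\operatorname{av}_i\mathcal J_i .$$

We always assume the following.

**(A1)** Controls take values in a compact subset $A$ of a Euclidean space, and $u^0\in A$. The paths $x_i^0$ are deterministic and $C_0$-Lipschitz, with $|x_i^0(0)|\le C_0$.

**(A2)** The functions $b_i,\sigma_i,f_i$ are bounded by $C_0$ and are $C_0$-Lipschitz in all variables, including $t$. The functions $\Phi_i$ are $C_0$-Lipschitz.

The coefficients may differ from agent to agent. We extend them to $t<0$ by their values at $0$. Some results use one of two further conditions.

**(H1)** Neither $b_i$ nor $\sigma_i$ depends on $(U_i,U^{(N)})$.

**(H2)** $\sigma_i$ does not depend on $(U_i,U^{(N)})$.

The *centralized* strategies $\mathcal U^c$ are those for which every $u_i$ is $\mathcal F_t$-progressive. The *decentralized* strategies $\mathcal U^d$ are those for which every $u_i$ is $\mathcal F^i_t$-progressive. Different agents may use different rules.

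**Problem 1.** Determine the decay of
$$\Delta_N=\inf_{\mathcal U^d}\mathcal J-\inf_{\mathcal U^c}\mathcal J .$$

An $\varepsilon$-optimal decentralized strategy in the sense of [18] exists if $\varepsilon>\Delta_N$, and does not exist if $\varepsilon<\Delta_N$.

**Definition 1.1.** A *model* is a sequence of such systems, one for each $N$, with the same dimensions, delays, $T$, $A$ and $C_0$. For given delays and $T$, the *exponent* of a class of models is the supremum of all $a$ such that $\Delta_N=O(N^{-a})$ for every model in the class.

The contributions of this work are as follows.

1. Under (A1)–(A2), decentralized strategies are asymptotically optimal at a polynomial rate (Theorem 3.2). States, controls and both averages may enter the diffusion.
2. Under (H1) we obtain the sharp exponent (Theorems 3.1 and 4.1). For $T\ge13\theta_p$ it equals $1/2$ if and only if $r\le3$.
3. No positive exponent is valid for all delays, even for identical agents with a scalar state (Theorem 4.1).

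For $T\ge13\theta_p$, the three theorems give this table. Neither the dimensions nor the state delays appear in it.

| Class | Exponent at least | Exponent at most |
|---|---|---|
| (H1): controls in the cost only | $1/\max\{2,r-1\}$ | $1/\max\{2,r-1\}$ |
| (H2): controls also in the drift | $1/(r+3)$ | $1/\max\{2,r-1\}$ |
| Controls also in the diffusion | $1/(2r+4)$ | $1/\max\{2,2r-2\}$ |

**Remark 1.1.** In the last two classes we do not determine the exponent exactly. We show that it is asymptotic to $1/r$ and $1/(2r)$, respectively, as $r\to\infty$. Also, (A1)–(A2) exclude the unbounded LQ model of [18].

**Remark 1.2.** Several tools are borrowed. Our sampling map is a randomized Rokhlin tiling [12], built by min-wise hashing [2]. Chaining with a negative offset appears in online learning [19]. Conditioning on a low-entropy variable to obtain approximate independence is in the spirit of [1, 7]. The disjoint decoding sets of Reed–Muller codes come from batch codes [10], and the use of randomness in routing follows [21].

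Section 2 solves auxiliary problems on finite blocks of times. Section 3 proves the upper bounds on $\Delta_N$, and Section 4 the lower bounds. Section 5 concludes. The lemmas are proved in the Appendix.

## 2 Auxiliary problems on blocks of times

### 2.1 A sampling map compatible with the delays

Choose a basis $\omega_0>0,\omega_1,\dots,\omega_D$ of the free abelian group $\Gamma$. Let $\pi:\Gamma\to\mathbb Z^D$ give the coordinates along $\omega_1,\dots,\omega_D$. For $k\in\mathbb Z^D$ put $\alpha_k=\sum_lk_l\omega_l$, so that $\gamma-\alpha_{\pi(\gamma)}\in\omega_0\mathbb Z$.

For an integer $L\ge1$ let $B=\{0,\dots,L-1\}^D$, which is a single point if $D=0$. The *block* with anchor $y\in\mathbb R$ is
$$\Lambda(y)=\{y+\gamma:\ \gamma\in\Gamma,\ \pi(\gamma)\in B\}\cap[0,T].$$
Its elements are called *sites*, and the site $y+\gamma$ has *position* $\pi(\gamma)$. Each position carries at most $T/\omega_0+1$ sites, and $\Lambda(y+\omega_0)=\Lambda(y)$.

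Fix an integer $K\ge2$ and put $h=\omega_0/K$. We use two independent sources of auxiliary randomness.

* For $c=0,\dots,K-1$, take independent anchors $y_c$, uniform on $[h(c-1),hc]$. Extend them by $y_{c+K}=y_c+\omega_0$.
* Let $\rho$ be an $\omega_0$-periodic step function. Its values on the cells of a fine uniform partition of $[0,\omega_0)$ are independent and uniform on $[0,1]$.

For $t\in\mathbb R$ define
$$k(t)=\arg\min_{k\in B}\rho(t-\alpha_k),\qquad c(t)=\lfloor (t-\alpha_{k(t)})/h\rfloor,\qquad \tau(t)=y_{c(t)}+\alpha_{k(t)} .$$
Then $t-2h\le\tau(t)\le t$. If $\tau(t)\in[0,T]$, it is a site of $\Lambda(y_{c(t)})$ with position $k(t)$. Hence $\tau$ takes at most $CKL^D$ values in $[0,T]$.

Call $t$ *regular* if $k(t-\theta_j)=k(t)-\pi(\theta_j)$ for all $j$. For regular $t$, the definitions give
$$c(t-\theta_j)\equiv c(t)\pmod K,\qquad \tau(t-\theta_j)=\tau(t)-\theta_j .\tag{2}$$

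**Lemma 2.1.** *If the partition defining $\rho$ is fine enough, the following hold.*

*(i) Each $k(t)$ is uniform on $B$. Each $t$ is irregular with probability at most $C/L$, and is always regular if $D=0$.*

*(ii) For every Borel function $F$ with $|F|\le1$,*
$$\mathbb E\sup_{0\le t\le T}\Big|\int_0^t\big(F(\tau(s))-F(s)\big)ds\Big|^2\le Ch\log^2K .$$

See Appendix A for the proof.

### 2.2 The block problem

Assume (H1) in this subsection. Let $\bar x_i$ solve the McKean–Vlasov system obtained from (1) by replacing $X^{(N)}$ with $\mathbb E\bar X^{(N)}$. Each $\bar x_i$ is $\mathcal F^i_t$-adapted. Independence and Gronwall's inequality give $\operatorname{av}_i\mathbb E|x_i(t)-\bar x_i(t)|^2\le C/N$. Put
$$\ell_i(t,U,m)=f_i\big(t,\bar X_i(t),U,\mathbb E\bar X^{(N)}(t),m\big).$$
Up to a term independent of $u$ and an error at most $CN^{-1/2}$, the cost $\mathcal J(u)$ equals
$$I(u)=\int_0^T\operatorname{av}_i\mathbb E\,\ell_i(t,U_i(t),U^{(N)}(t))\,dt .$$
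Moreover,
$$\mathbb E\sup_{U,m}|\ell_i(t,U,m)-\ell_i(s,U,m)|\le C|t-s|^{1/2}.\tag{3}$$

A site $v$ with position $k$ is *inner* to a cube $Q\subset B$ if $k-\pi(\theta_j)\in Q$ for $j=0,\dots,p$. In that case $U_i(v)$ involves only $u^0$ and the controls at sites with positions in $Q$.

**Problem 2.** Choose $u_i(v)\in A$ for $v\in\Lambda(y)$ so as to minimize
$$G_y(u)=\sum_{v\text{ inner to }B}\operatorname{av}_i\mathbb E\,\ell_i(v,U_i(v),U^{(N)}(v)).$$
Here $u_i(v)$ is $\mathcal F_v$-measurable in the centralized problem, and $\mathcal F^i_v$-measurable in the decentralized one.

We need a maximal inequality, proved in Appendix B.

**Lemma 2.2.** *Let $(\mathcal G_k)_{k=0}^{\bar n}$ be a filtration. Consider at most $e^H/2$ arrays $(p^i_k,q^i_k,Z^i)$, $i\le N$, each with the following properties:*

* *$p^i_k$ and $q^i_k$ are $\mathcal G_k$-measurable and bounded in absolute value by $\beta$;*
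* *given $\mathcal G_{k-1}$, the variables $d^i_k=p^i_k-q^i_{k-1}$, $i\le N$, are centered and independent;*
* *$Z^i\ge\sum_{k\ge1}|q^i_k-p^i_k|$.*

*If $\kappa=\sqrt{H/N}\le1$, then, with the maximum taken over the arrays,*
$$\mathbb E\max\Big[\Big|\operatorname{av}_i\sum_kd_k^i\Big|-\kappa\operatorname{av}_iZ^i\Big]\le9\beta\kappa .$$

Write $\varepsilon_N=N^{-1/\max\{2,D\}}(\log N)^{3/2}$.

**Proposition 2.1.** *Assume (A1), (A2) and (H1). For large $N$ there is $L$, with $1/L\le C\varepsilon_N$ if $D\ge1$, such that the following holds. For every $y$ and every centralized block strategy $u$, some decentralized block strategy $\hat u$ satisfies*
$$G_y(\hat u)\le G_y(u)+CL^D\varepsilon_N .$$

*Proof.* Rounding $u$ to a finite $1/N$-net of $A$ that contains $u^0$ changes $G_y$ by at most $CL^D/N$. We may therefore assume that $A$ is finite. No constant below depends on its cardinality.

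**Step 1: duality.** Let $\zeta=(m_v,\lambda_v)_v$, where $m_v\in(\operatorname{conv}A)^{p+1}$ and $|\lambda_v|_\infty\le C_0$. For a cube $Q$ define
$$R_i^Q(u_i,\zeta)=\sum_{v\text{ inner to }Q}\big[\ell_i(v,U_i(v),m_v)+\lambda_v\cdot(U_i(v)-m_v)\big].$$
Let $V_i^Q(\zeta)$ be the minimum of $\mathbb ER_i^Q(u_i,\zeta)$ over decentralized $u_i$. Let $G^d$ be the decentralized infimum in Problem 2.

Allow each agent independent private randomization. This does not lower $G^d$, because the randomizing variables can be frozen at favorable values. For fixed $m$, consider
$$a=\sum_v\operatorname{av}_i\mathbb E\,\ell_i(v,U_i(v),m_v),\qquad w=\big(\mathbb EU^{(N)}(v)-m_v\big)_v .$$
The attainable pairs $(a,w)$ form a bounded convex set, since it is an average of one convex set for each agent.

By independence, $\mathbb E|U^{(N)}(v)-\mathbb EU^{(N)}(v)|\le CN^{-1/2}$. Hence $G^d\le a+C_0|w|_1+CL^DN^{-1/2}$. The finite-dimensional minimax theorem gives, for every $m$,
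$$G^d\le\max_\lambda\operatorname{av}_iV_i^B(m,\lambda)+CL^DN^{-1/2}.\tag{4}$$

Now take the centralized $u$. For each outcome of the noise, apply (4) with $m_v=U^{(N)}(v)$ and a maximizing $\lambda$. For this $\zeta$, the quantity $\operatorname{av}_iR_i^B(u_i,\zeta)$ is the realized block cost.

Let $\mathcal Z$ be a product of $1/N$-nets for the parameters, with at most $N^C$ choices at each site. Rounding $\zeta$ to $\mathcal Z$ and taking expectations gives
$$G^d-G_y(u)\le\mathbb E\max_{\zeta\in\mathcal Z}\operatorname{av}_i\big[V_i^B(\zeta)-R_i^B(u_i,\zeta)\big]+CL^DN^{-1/2}.\tag{5}$$

**Step 2: dynamic programming.** List the sites as $v_1<\dots<v_{\bar n}$, and let $\mathcal F_{v_0}$ and $\mathcal F^i_{v_0}$ denote the trivial field. For fixed $i,Q,\zeta$ and actions $a_k\in A$, set $\bar P_{\bar n}(a_1,\dots,a_{\bar n})=R_i^Q(a,\zeta)$ and
$$P_k(a_{<k})=\min_{a_k}\bar P_k(a_{\le k}),\qquad \bar P_{k-1}(a_{<k})=\mathbb E\big[P_k(a_{<k})\mid\mathcal F^i_{v_{k-1}}\big].$$
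Then $\bar P_0=V_i^Q(\zeta)$. Evaluating along $a_k=u_i(v_k)$ gives
$$R_i^Q-V_i^Q=M_i^Q+Z_i^Q,\qquad M_i^Q=\sum_k(P_k-\bar P_{k-1}),\qquad Z_i^Q=\sum_k(\bar P_k-P_k).$$
Every term of $Z_i^Q$ is nonnegative.

Given $\mathcal F_{v_{k-1}}$, all earlier actions are known. The $k$-th term of $M_i^Q$ is then a centered function of the new increments of $W_i$ alone. These terms are therefore conditionally independent in $i$, although $u$ is centralized.

**Step 3: comparison of two scales.** Take $L=2^J$. For $0\le j\le J$, partition $B$ into dyadic cubes of side $2^j$. Let $Q$ be one of them, and let $Q'$ run over its children, of which there are none if $j=0$.

At most $C2^{j(D-1)}$ sites are inner to $Q$ without being inner to a child. Therefore
$$\Big|R_i^Q-\sum_{Q'}R_i^{Q'}\Big|\le\beta_j:=C2^{j(D-1)} .$$
Different children involve different actions, so the recursion of Step 2 is additive over them. Minimization and conditional expectation do not increase uniform distances. Consequently
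$$p_k=P_k^Q-\sum_{Q'}P_k^{Q'},\qquad q_k=\bar P_k^Q-\sum_{Q'}\bar P_k^{Q'}$$
are bounded by $\beta_j$. They also satisfy $\sum_k|q_k-p_k|\le Z_i^Q+\sum_{Q'}Z_i^{Q'}$.

These arrays depend on $\zeta$ only through the sites with positions in $Q$. Lemma 2.2 thus applies with $H=C'2^{jD}\log N$ and
$$\kappa_j=(C'2^{jD}\log N/N)^{1/2}.$$
If $D\ge1$, let $J$ be the largest integer with $\sum_{j\le J}\kappa_j\le1/4$. Then $L$ is of order $(N/\log N)^{1/D}$. If $D=0$, take $J=0$.

Let $M_j(\zeta)=L^{-D}\sum_Q\operatorname{av}_iM_i^Q$, the sum being over cubes of side $2^j$. Define $Z_j$ in the same way, and put $M_{-1}=Z_{-1}=0$. Summing over cubes gives, for all $\zeta\in\mathcal Z$ simultaneously,
$$|M_j-M_{j-1}|\le\kappa_j(Z_j+Z_{j-1})+E_j,\qquad \mathbb EE_j\le C2^{-j}\kappa_j,\tag{6}$$
where $E_j$ does not depend on $\zeta$. The bound $|q_{\bar n}-q_0|\le2\beta_j$ gives
$$|(M_j+Z_j)-(M_{j-1}+Z_{j-1})|\le C2^{-j}.\tag{7}$$

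**Step 4: summation over scales.** Let $S=\sum_{j=0}^J|M_j-M_{j-1}|$. By (7), $Z_j\le Z_J+S+C2^{-j}$. Substituting this into (6) yields
$$S\le\tfrac12(Z_J+S)+C\sum_j2^{-j}\kappa_j+\sum_jE_j .$$
Hence, for every $\zeta\in\mathcal Z$,
$$L^{-D}\operatorname{av}_i(V_i^B-R_i^B)=-M_J-Z_J\le S-Z_J\le C\sum_j2^{-j}\kappa_j+2\sum_jE_j .$$
The expectation of the right side is at most
$$C\sqrt{\log N/N}\,\sum_{j\le J}2^{j(D/2-1)}\le C\varepsilon_N .$$
Together with (5), this proves the proposition. ∎

## 3 Asymptotic $\varepsilon$-optimality

### 3.1 Uncontrolled states

**Theorem 3.1.** *Under (A1), (A2) and (H1),*
$$\Delta_N\le CN^{-1/\max\{2,r-1\}}(\log N)^{3/2}.$$

*Proof.* Since $\Delta_N\le C$, we may take $N$ large. Fix $u\in\mathcal U^c$ and take $L$ from Proposition 2.1. When $D=0$, the errors $1/L$ below are absent.

As $y$ runs over one period, the sites with a given position cover $[0,T]$ once. All but a fraction $C/L$ of the positions are inner to $B$. Therefore
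$$L^{-D}\int_0^{\omega_0}G_y(u)\,dy\le I(u)+C/L .$$
The integral is the expectation of $h\sum_{c=0}^{K-1}G_{y_c}(u)$ over the anchors. Fix anchors for which this sum is at most its expectation. Proposition 2.1 provides decentralized strategies $\hat u^c$ on $\Lambda(y_c)$, indexed by $c$ modulo $K$, such that
$$hL^{-D}\sum_{c=0}^{K-1}G_{y_c}(\hat u^c)\le I(u)+C\varepsilon_N.\tag{8}$$

Define $u_i^*(t)=\hat u_i^{c(t)}(\tau(t))$ if $\tau(t)\ge0$, and $u_i^*(t)=u^0$ otherwise. Since $\tau(t)\le t$, this strategy belongs to $\mathcal U^d$ for every realization of $\rho$.

Let $g_c(v)$ be the summand of $G_{y_c}(\hat u^c)$ at $v$, and let it be zero if $v$ is not an inner site. If $t$ is regular and $\tau(t)\ge0$, then $\tau(t)$ is inner, and (2) gives $U_i^*(t)=\hat U_i^{c(t)}(\tau(t))$. By (3),
$$I(u^*)\le\int_0^Tg_{c(t)}(\tau(t))\,dt+C\big|\{t\in[0,T]:t\text{ irregular}\}\big|+C\sqrt h .$$

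Average over $\rho$. The position $k(t)$ is uniform, and for fixed $k$ each value of $\lfloor(t-\alpha_k)/h\rfloor$ is taken on an interval of length $h$. The mean of the integral is therefore the left side of (8), up to $O(h)$.

By Lemma 2.1(i), some $\rho$ gives $I(u^*)\le I(u)+C\varepsilon_N+C\sqrt h$. Letting $K\to\infty$ completes the proof. ∎

### 3.2 Controlled states

A controlled state couples the blocks, so we argue differently. We sample a centralized strategy, which leaves its mean field with little entropy, and then condition on that mean field.

Sampling can change the diffusion coefficient by a large amount at each instant. It approximately preserves the integrated covariance, and the next lemma shows that this is enough. It is proved in Appendix C.

**Lemma 3.1.** *Let $s_i,\tilde s_i$ be bounded $\mathcal F_t$-progressive $n\times d$ matrix processes, and let $\epsilon>0$. There is a filtered probability space carrying an adapted process $W$ with Wiener law, and a Brownian motion $\widetilde W$ of that filtration, such that for all $i$ and $t\le T$,*
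$$\mathbb E\Big|\int_0^ts_i\,dW_i-\int_0^t\tilde s_i\,d\widetilde W_i\Big|^2\le C\epsilon+C\,\mathbb E\sup_{t'\le T}\Big|\int_0^{t'}(\tilde s_i\tilde s_i^\top-s_is_i^\top)\Big| .$$
*Here $s_i$, $\tilde s_i$ and $\int s_i\,dW_i$ are the original functionals of $W$, and $C$ depends only on $n$.*

**Theorem 3.2.** *Under (A1) and (A2),*
$$\Delta_N\le CN^{-1/(2r+4)}(\log N)^{1/2}.$$
*If (H2) also holds, then*
$$\Delta_N\le CN^{-1/(r+3)}\log N .$$

*Proof.* Fix $u\in\mathcal U^c$, with states $x_i$. Let $L\ge2$, $K=L^2$ and $\eta_0=L^{-1}\log L$. Put $\eta=\eta_0$ under (H2), and $\eta=\sqrt{\eta_0}$ otherwise.

**Step 1: sampling.** Take $\tau$ independent of the noise. Set $\tilde u_i=u_i\circ\tau$ and
$$\widetilde Y_i=(X_i,\widetilde U_i,X^{(N)},\widetilde U^{(N)}),$$
in which the states are the original ones.

Let $F$ be one of $b_i$, $f_i$, $\sigma_i\sigma_i^\top$. At regular times, (2) gives $\widetilde U_i(t)=U_i(\tau(t))$. At such times $F(t,\widetilde Y_i(t))$ and $F(\tau(t),Y_i(\tau(t)))$ therefore differ by at most $C\sqrt h$ in $L^2(\Omega)$.

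Apply Lemma 2.1(ii) conditionally on the noise, and average over $i$. By Markov's inequality we can fix one realization of $\tau$ for which the resulting bound holds, with a larger constant, and the irregular times have measure at most $C/L$. For all three choices of $F$ we then have
$$\operatorname{av}_i\mathbb E\sup_{t\le T}\Big|\int_0^t\big[F(s,\widetilde Y_i(s))-F(s,Y_i(s))\big]ds\Big|^2\le C\eta_0^2.\tag{9}$$

**Step 2: changing the noise.** Under (H2), let $\widetilde W=W$. Otherwise apply Lemma 3.1 with $s_i=\sigma_i(\cdot,Y_i)$, $\tilde s_i=\sigma_i(\cdot,\widetilde Y_i)$ and $\epsilon=\eta_0$. In both cases $\widetilde W$ is a Brownian motion of a filtration $\mathcal G_t$ to which $x_i$ and $u_i$ are adapted. By (9),
$$x_i(t)=x_i(0)+\int_0^tb_i(s,\widetilde Y_i)\,ds+\int_0^t\sigma_i(s,\widetilde Y_i)\,d\widetilde W_i+e_i(t),\tag{10}$$
where $\sup_t\operatorname{av}_i\mathbb E|e_i(t)|^2\le C\eta^2$. Also by (9), the variable
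$$\Psi=\operatorname{av}_i\Big[\int_0^Tf_i(t,\widetilde Y_i)\,dt+\Phi_i\big(x_i(T),x^{(N)}(T)\big)\Big]$$
satisfies $\mathbb E\Psi\le\mathcal J(u)+C\eta$.

**Step 3: conditioning.** Record $u^{(N)}$ at the values of $\tau$ in $[0,T]$, and $x^{(N)}$ on a time grid of mesh $T/L^2$. Truncate every coordinate to $[-L,L]$ and round it to a multiple of $1/L$. The resulting variable $\Xi$ has at most $e^H$ values, where
$$H=CL^{D+2}\log L .$$

The states have bounded fourth moments and are $\frac12$-Hölder in $L^2(\Omega)$. Hence $\mu(t)=(X^{(N)}(t),\widetilde U^{(N)}(t))$ lies within $C/L$ of a function of $\Xi$ in $L^2(\Omega)$. For each value $z$ of positive probability, put
$$\mathbb P^z=\mathbb P(\,\cdot\mid\Xi=z),\qquad m^z(t)=\mathbb E^z\mu(t).$$
Since conditional expectation is the best approximation in $L^2(\Omega)$, we have $\mathbb E|\mu(t)-m^\Xi(t)|^2\le C/L^2$.

We use the entropy form of Girsanov's theorem [8, 15]. If $\mathbb P'$ has finite relative entropy $\mathsf H$ with respect to $\mathbb P$, there is an adapted drift $\nu$ such that $\widetilde W-\int\nu\,dt$ is a $\mathcal G_t$-Brownian motion under $\mathbb P'$, and $\mathbb E'\int_0^T|\nu|^2dt\le2\mathsf H$.

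For $\mathbb P'=\mathbb P^z$, call this drift $\nu^z$ and the new Brownian motion $W^z$. Here $\mathsf H=-\log\mathbb P(\Xi=z)$, whose mean over $z$ is at most $H$.

Write $\|\phi\|_z^2=\mathbb E^z[\int_0^T|\phi|^2dt+|\phi(T)|^2]$, and set
$$\epsilon_z^2=\operatorname{av}_i\|e_i\|_z^2+\|\mu-m^z\|_z^2+\operatorname{av}_i\mathbb E^z\int_0^T|\nu_i^z|^2dt+\frac1N .$$
The preceding estimates give
$$\sum_z\mathbb P(\Xi=z)\,\epsilon_z^2\le C(\eta^2+H/N).\tag{11}$$

Under $\mathbb P^z$, let $\hat x_i$ solve (1) with noise $W_i^z$, control $\tilde u_i$, and the two averages replaced by the deterministic path $m^z$. Compare this equation with (10). Boundedness of $\sigma_i$ and Gronwall's inequality yield
$$\operatorname{av}_i\|\hat x_i-x_i\|_z^2\le C\epsilon_z^2.\tag{12}$$

**Step 4: decentralizing.** The control $\tilde u_i$ is determined by finitely many variables $u_i(v_1),u_i(v_2),\dots$, where $v_1<v_2<\cdots$ are the values of $\tau$ in $[0,T]$. Under $\mathbb P^z$, the increments of $W_i^z$ after $v_k$ are independent of $\mathcal G_{v_k}$. So the conditional law of $u_i(v_k)$, given $W_i^z$ and the earlier $u_i(v_l)$, involves $W_i^z$ only up to time $v_k$.

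Let agent $i$ sample successively from these conditional laws, using its actual noise $W_i$ and independent private variables. This gives a control $u_i^*$. Let $\hat x_i^*$ be the corresponding solution with the averages frozen at $m^z$. The pairs $(\hat x_i^*,u_i^*)$ are independent, and each has the $\mathbb P^z$-law of $(\hat x_i,\tilde u_i)$.

The averages of these pairs have variance at most $C/N$. The mean of the control average equals the control part of $m^z$. By (12), the mean of the state average is within $C\epsilon_z$ of the state part of $m^z$, in the norm $\|\cdot\|_z$.

Let $x_i^*$ be the true coupled states under $u^*$. Gronwall's inequality now gives $\sup_t\operatorname{av}_i\mathbb E|x_i^*(t)-\hat x_i^*(t)|^2\le C\epsilon_z^2$. By (12) and the Lipschitz continuity of the costs,
$$\mathcal J(u^*)\le\mathbb E^z\Psi+C\epsilon_z .$$
Freezing the private variables at favorable values gives a strategy in $\mathcal U^d$ with the same bound.

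Average over $z$ and use (11). Since $u$ was arbitrary,
$$\Delta_N\le C\Big(\eta+\sqrt{L^{D+2}\log L/N}\Big).$$
Take $L=\lceil N^{1/(D+3)}\rceil$ in general, and $L=\lceil N^{1/(D+4)}\rceil$ under (H2). ∎

## 4 Lower bounds

Assume $T\ge13\theta_p$. Choose $r$ rationally independent delays among the $\theta_j$. Call them $\vartheta_1,\dots,\vartheta_r$, with $\vartheta=\vartheta_r$ the largest.

In the models below, each agent first commits to a circuit and then observes a private sign. It is rewarded when the circuit, reading the average control, reproduces that sign.

### 4.1 Circuits made of delayed controls

Let $n_0$ be the integer with $5\vartheta\le T-(n_0-1)\vartheta<6\vartheta$. A control value consists of:

* a broadcast bit $e\in\{\pm1\}$;
* wire bits $w^\pm_{jl}\in\{\pm1\}$, for $1\le j,l\le r$;
* tables $a^1,\dots,a^{n_0}$, described below.

Every time $t$ is a *gate*. The wire $w^+_{jl}(t)$ runs from gate $t$ to gate $t+\vartheta_j$, and $w^-_{jl}(t)$ runs in the opposite direction. We call $l$ the *channel*. Thus gate $t$ has
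$$\text{inputs } w^+_{jl}(t-\vartheta_j),\ w^-_{jl}(t),\qquad\text{outputs } w^+_{jl}(t),\ w^-_{jl}(t-\vartheta_j).$$
All of these are components of $U_i(t)$.

The *ports* of a gate are its $2r^2$ outputs and one extra port $0$. A *table* assigns at most one input to each port, with no input used twice. It also marks some of the ports and sets a switch to on or off. The *idle* table has no assignments and no marks, and its switch is off. The set $A$ of control values is finite. In $u^0$, all bits are $1$ and all tables are idle.

Gate $t$ uses the table $a^1(t)$ and the delayed average $m(t)=e^{(N)}(t-\vartheta)\in[-1,1]$. For each port $o$ define
$$v_o=(\text{the assigned input, or }1\text{ if none})\times(m(t)\text{ if }o\text{ is marked, otherwise }1).$$
The *signal* $v(t)$ is $v_0$ if the switch is on, and $0$ otherwise.

Let $\psi$ be smooth with values in $[0,1]$, zero before $T-2\vartheta$ and one after $T-\vartheta$. Writing $w_o$ for the bit on output $o$, define the penalty
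$$\Pi(t)=\sum_{o\ne0}(1-w_ov_o)+\psi(t)\sum_{j,l}\big(1-w^-_{jl}(t)\big)+\sum_{k<n_0}\mathbf 1\{a^k(t)\ne a^{k+1}(t-\vartheta)\}.$$
Every term is nonnegative. The first sum checks the gates. The second fixes the wires coming from beyond the horizon. The third makes the agent choose its tables early.

**Lemma 4.1.** *Let two control paths agree almost everywhere on $[0,6\vartheta]$. Compute their signals $v,v'$ and penalties $\Pi,\Pi'$ with the same path $m$. Then*
$$|\{t\in[0,T]:v\ne v'\}|\le C_1\,|\{t\in[0,T]:\Pi+\Pi'\ge1\}|,$$
*where $C_1=(2r^2+1)(n_0+1)+r^2$.*

See Appendix D for the proof.

### 4.2 Decoding along walks

For $D\ge2$ and a sufficiently large constant $C$, put
$$\gamma_N=N^{-1/D}\exp\big(-C\sqrt{\log N\log\log N}\big).$$

**Lemma 4.2.** *Let $D\ge2$ and let $N$ be large. There are integers $L$ and $M\ge\gamma_NL^D$, and families $\mathcal T_1,\dots,\mathcal T_N$ of nearest-neighbor walks in $B=\{0,\dots,L-1\}^D$, with some visits marked, such that:*

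*(i) within each family, no edge is used twice and the terminal vertices are distinct;*

*(ii) $|\mathcal T_i|\le M$ for all $i$, and $\operatorname{av}_i|\mathcal T_i|\ge M/2$;*

*(iii) for every $\mathsf s\in\{\pm1\}^N$ there is $m_{\mathsf s}:B\to\{\pm1\}$ whose product over the marked visits of any walk in $\mathcal T_i$ equals $\mathsf s_i$, for all $i$.*

The proof is in Appendix E.

### 4.3 The loss from decentralization

**Theorem 4.1.** *Fix any input delays of rational rank $r$, and let $T\ge13\theta_p$. The following models exist. Each satisfies (A1)–(A2), has identical agents and a finite control set, and has coefficients independent of $N$.*

*(i) A model with a scalar state, satisfying (H1), whose cost is smooth in time and state and affine in $U^{(N)}$. For all large $N$ it has $\Delta_N\ge cN^{-1/2}$ and, if $r\ge3$,*
$$\Delta_N\ge c\gamma_N=N^{-1/(r-1)-o(1)} .$$

*(ii) For $r\ge3$, a model with controlled diffusion such that, for all large $N$,*
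$$\Delta_N\ge c\sqrt{\gamma_N}=N^{-1/(2r-2)-o(1)} .$$

*Proof.* Let $\varphi\not\equiv0$ be smooth and supported in $[6\vartheta,7\vartheta]$. Put
$$\xi_i(t)=\int_0^t\varphi\,dW_i^1,\qquad g_i=\tanh\xi_i ,$$
where $W_i^1$ is the first component of $W_i$. From now on, $v_i$ and $\Pi_i$ denote the signal and the penalty of agent $i$.

*Model I* has state $\xi_i$, no terminal cost, and running cost $-g_iv_i+2C_1\Pi_i$.

*Model II* has $d=2$ and state $(\xi_i,y_i,z_i)\in\mathbb R\times\mathbb R\times\mathbb R^2$, starting from zero, with
$$dy_i=(g_iv_i)^+\,dW_i^1,\qquad dz_i=\big[(g_iv_i)^-+\Pi_i\big]dW_i .$$
Its only cost is $C_2|z_i(T)|-|y_i(T)|$, where $C_2$ is chosen below.

**Step 1: every decentralized strategy costs at least $-C/N$.** Fix $u\in\mathcal U^d$ and an agent $i$. Reverse the sign of the increments of $W_i^1$ on $[6\vartheta,7\vartheta]$, and denote the transformed quantities by primes. This preserves the law of the noise.

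We have $g_i'=-g_i$, and $u_i'=u_i$ on $[0,6\vartheta]$. The other agents' controls are unchanged, so $|m'-m|\le2/N$. We may therefore compute $v_i'$ and $\Pi_i'$ with $m$ in place of $m'$, at a uniform error of at most $C/N$, and apply Lemma 4.1.

In Model I this gives
$$2\mathcal J_i\ge\mathbb E\Big[-2\,|\{v_i\ne v_i'\}|+2C_1\int_0^T(\Pi_i+\Pi_i')\,dt\Big]-\frac CN\ge-\frac CN .$$

In Model II, let $\mathsf G$ and $\mathsf B$ be the $L^2(0,T)$ norms of $(g_iv_i)^+$ and $(g_iv_i)^-+\Pi_i$. We have
$$(g_iv_i)^+\le(g_i'v_i')^-+2\cdot\mathbf 1\{v_i\ne v_i'\}.$$
Lemma 4.1 and Chebyshev's inequality give $\mathsf G\le\mathsf B'+2\sqrt{C_1}(\mathsf B+\mathsf B')+C/N$. By the Burkholder–Davis–Gundy inequality,
$$\mathbb E|y_i(T)|\le C\,\mathbb E\mathsf G\le C_3\,\mathbb E\mathsf B+C/N .$$

We claim that $\mathbb E\mathsf B\le3\,\mathbb E|z_i(T)|$. Write $dz_i=\varsigma\,dW_i$ with scalar $\varsigma$, and for $\epsilon>0$ set
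$$F_1=(\epsilon+|z_i|^2)^{1/2},\qquad F_2=\Big(\epsilon+|z_i|^2+\int_0^t\varsigma^2ds\Big)^{1/2}.$$
By Itô's formula in two dimensions, the drift of $F_1$ is at least $\varsigma^2/(2F_1)$. The drift of $F_2$ is at most $3\varsigma^2/(2F_2)\le3\varsigma^2/(2F_1)$. Taking expectations and letting $\epsilon\to0$ proves the claim.

With $C_2=3C_3$ we obtain $\mathcal J_i\ge-C/N$ in Model II as well.

**Step 2: the bound $N^{-1/2}$.** Let $\mathbf a_i(t)$ be any deterministic table function that is idle outside the window $[T-5\vartheta,T-2\vartheta)$. Agent $i$ can implement it by choosing
$$a_i^k(t)=\mathbf a_i(t+(k-1)\vartheta).$$
This agrees with $u^0$ for $t<0$, because $(n_0-1)\vartheta\le T-5\vartheta$. The last sum in $\Pi_i$ then vanishes.

Throughout the window, use the table with no assignments, with only port $0$ marked, and with the switch on. Keep all wires at $1$. From time $7\vartheta$, let every agent broadcast the sign of $\sum_jg_j(7\vartheta)$. In Model I this centralized strategy costs
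$$-3\vartheta\,\mathbb E|\operatorname{av}_ig_i(T)|\le-cN^{-1/2}.$$
With Step 1, this proves the first assertion of (i).

**Step 3: embedding the walks.** Let $r\ge3$, and take $L$, $M$ and $\mathcal T_i$ from Lemma 4.2. For $k\in B$, let $t_k\in[0,\vartheta)$ be $\sum_{l\le D}k_l\vartheta_l$ reduced modulo $\vartheta$. These numbers are distinct by rational independence. The set $F=\{t_k,\ t_k+\vartheta:k\in B\}$ satisfies $|F-F|\le4(2L)^D$.

There is a Borel set $S\subset[T-5\vartheta,T-4\vartheta)$ with $|S|\ge cL^{-D}$ whose translates by the elements of $F$ are disjoint. To see this, put independent uniform labels on the cells of a sufficiently fine grid of $\mathbb R$. Keep a point $s$ of the interval if its label is the smallest on $s+(F-F)$. Each point is kept with probability $1/|F-F|$. No two kept points differ by a nonzero element of $F-F$.

Replace the grid edge from $k$ to its neighbor $k'$ in the positive direction $l$ by the hop from $t_k$ to $t_k+\vartheta_l$. If $t_k+\vartheta_l\ge\vartheta$, follow it by a hop of length $\vartheta$ back to $t_{k'}$. Use channel $l$ for these hops. For an edge traversed in the opposite direction, reverse the hops.

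For every $s\in S$, this turns each walk of $\mathcal T_i$ into a chain of directed wires through the gates $s+F$. A wire, with its channel, determines both $s$ and the grid edge. So agent $i$ uses no wire twice.

Define $\mathbf a_i$ by connecting consecutive wires of each chain. At the first gate of a chain assign no input. At its last gate use port $0$ and turn the switch on. Mark the ports that correspond to marked visits, and leave everything else idle. Lemma 4.2(i) ensures that these are valid tables. They are deterministic and are idle outside the window of Step 2.

**Step 4: the planner's strategy.** At time $7\vartheta$ the planner knows the signs $\mathsf s_i=\operatorname{sign}\xi_i(7\vartheta)$. For $s\in S$ and $k\in B$, all agents broadcast $m_{\mathsf s}(k)$ at time $s+t_k-\vartheta$. At all other times they broadcast $1$. Each used wire carries the running product along its chain, and every other wire carries $1$.

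This strategy is adapted, because its random entries occur no earlier than $T-6\vartheta\ge7\vartheta$. All penalties vanish. The signal $v_i$ equals $\mathsf s_i$ on a deterministic set of measure $|S||\mathcal T_i|$, and is zero elsewhere.

In Model I the cost is
$$-\mathbb E|g_1(T)|\;|S|\operatorname{av}_i|\mathcal T_i|\le-c\gamma_N .$$

In Model II we have $z_i\equiv0$. Given $\mathcal F_{7\vartheta}$, the variable $y_i(T)$ is centered Gaussian with variance $g_i(T)^2|S||\mathcal T_i|$. Lemma 4.2(ii) gives $\operatorname{av}_i|\mathcal T_i|^{1/2}\ge\sqrt M/2$, so the cost is at most $-c\sqrt{\gamma_N}$.

Since $N\gamma_N\to\infty$, comparison with Step 1 completes the proof. ∎

## 5 Conclusion

For nonlinear delayed social optimization under (A1)–(A2), decentralized strategies are asymptotically optimal without convexity or a solvable consistency system. On horizons $T\ge13\theta_p$, the worst-case rate is governed by the rational rank $r$ of the input delays. The exponent is exactly $1/\max\{2,r-1\}$ for uncontrolled states. It is asymptotic to $1/r$ for controlled drift and to $1/(2r)$ for controlled diffusion. The exact exponents in the last two cases, and the extension to unbounded control sets, are not settled here.

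## 6 Appendix

**Appendix A. Proof of Lemma 2.1.**

The numbers $\alpha_k$ are distinct modulo $\omega_0$. Choose the mesh $\epsilon$ of $\rho$ smaller than their mutual distances modulo $\omega_0$, for $k\in\bigcup_j(B+\pi(\theta_j))$. Also require $\epsilon\le hL^{-2D}$.

(i) For fixed $t$, the relevant labels $\rho(t-\alpha_k)$ are independent and identically distributed. Hence $k(t)$ is uniform. The point $k(t-\theta_j)+\pi(\theta_j)$ minimizes the same labels over $B+\pi(\theta_j)$. It equals $k(t)$ whenever the minimizer over the union of the two cubes lies in their intersection. This fails with probability at most $2|\pi(\theta_j)|_1/L$, which is zero if $D=0$.

(ii) For an interval $I\subset[0,T]$ with $|I|\ge h$, let $G(I)=\int_I(F\circ\tau-F)$. Let $c_k(t)$ and $\tau_k(t)$ be defined like $c(t)$ and $\tau(t)$, with $k(t)$ replaced by $k$.

The number $\mathbb EF(\tau_k(t))$ is the mean of $F$ over the cell of the grid $\alpha_k+h\mathbb Z$ that precedes the cell containing $t$. Integrating over $I$ and averaging over $k$ gives $|\mathbb EG(I)|\le Ch$.

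Consider the pairs $(t,t')\in I^2$ for which $t-t'$ is within $\epsilon$ of some $\alpha_k-\alpha_{k'}$ modulo $\omega_0$. They have measure at most $C|I|\epsilon L^{2D}\le C|I|h$. For every other pair, $k(t)$, $k(t')$ and the anchors are independent. Hence
$$\operatorname{Cov}\big(F(\tau(t)),F(\tau(t'))\big)=L^{-2D}\sum_{k,k'}\operatorname{Cov}\big(F(\tau_k(t)),F(\tau_{k'}(t'))\big).$$
A summand vanishes unless $c_k(t)\equiv c_{k'}(t')$ modulo $K$. For fixed $t,k,k'$, this happens on a set of $t'$ of measure at most $Ch$. Therefore $\mathbb EG(I)^2\le C|I|h$.

There are $O(\log K)$ generations of dyadic subintervals of $[0,T]$ with length at least $h$. Each $[0,t]$ is a union of at most one interval from each generation and a remainder of length at most $2h$. The sum of $\mathbb EG(I)^2$ over one generation is at most $Ch$. The Cauchy–Schwarz inequality gives the result. ∎

**Appendix B. Proof of Lemma 2.2.**

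Fix an array and omit the index $i$. We have
$$p_k^2-q_{k-1}^2=d_k^2+2q_{k-1}d_k,\qquad q_k^2-p_k^2\ge-2\beta|q_k-p_k| .$$
Summing over $k$ gives
$$\sum_k(d_k^2+2q_{k-1}d_k)\le\beta^2+2\beta Z .\tag{13}$$

Let $\mu=\kappa/(8\beta)$ and $s\in\{\pm1\}$, and put $x_k=\mu(s-8\mu q_{k-1})d_k$. Then $|x_k|\le2\mu|d_k|\le1/2$. By (13),
$$\sum_k(x_k-x_k^2)\ge\mu s\sum_kd_k-4\mu^2\sum_k(d_k^2+2q_{k-1}d_k)\ge\mu\Big(s\sum_kd_k-\frac{\kappa\beta}2-\kappa Z\Big).$$

For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$. Conditional independence and centering give $\mathbb E\prod_{i,k}(1+x_k^i)=1$. Consequently
$$\mathbb E\exp\Big[N\mu\Big(s\operatorname{av}_i\sum_kd_k^i-\kappa\operatorname{av}_iZ^i-\frac{\kappa\beta}2\Big)\Big]\le1 .$$
Sum over the arrays and both signs, and apply Jensen's inequality. The expected maximum is at most $\kappa\beta/2+H/(N\mu)\le9\beta\kappa$. ∎

**Appendix C. Proof of Lemma 3.1.**

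We use the conditionally Gaussian filtering theorem [16, Theorems 7.12, 12.6 and 12.7]. Suppose that
$$dS=aS\,dt+b_1\,d\mathsf W'+b_2\,d\mathsf W,\qquad dW=HS\,dt+d\mathsf W .$$
Here $\mathsf W,\mathsf W'$ are independent Brownian motions, and $S(0)$ is an independent centered Gaussian vector. The coefficients are bounded nonanticipative functionals of $W$. Then $S(t)$, given $W$ up to time $t$, is Gaussian. Its mean $m$ and covariance $P$ satisfy
$$dm=am\,dt+(b_2+PH^\top)(dW-Hm\,dt),$$
$$\dot P=aP+Pa^\top+b_1b_1^\top+b_2b_2^\top-(b_2+PH^\top)(b_2+PH^\top)^\top .$$
Moreover, $W-\int Hm\,dt$ has Wiener law.

Define
$$\mathsf K_i(t)=\int_0^t(\tilde s_i\tilde s_i^\top-s_is_i^\top),\qquad \kappa_i(t)=\max_{t'\le t}|\mathsf K_i(t')|,\qquad \Sigma_i=(\epsilon+\kappa_i)\mathrm{Id}+\mathsf K_i .$$
The process $\kappa_i$ is Lipschitz and nondecreasing, and $\Sigma_i\ge\epsilon\,\mathrm{Id}$. Thus $H_i=s_i^\top\Sigma_i^{-1}$ is bounded.

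Under a reference probability, take independent Brownian motions $W,\widetilde W,W'$ and independent initial variables $S_i(0)\sim\mathcal N(0,\epsilon\,\mathrm{Id})$. Use the augmented filtration that they generate. Put
$$S_i(t)=S_i(0)+\int_0^t\tilde s_i\,d\widetilde W_i+\int_0^t\sqrt{\dot\kappa_i}\,dW_i'-\int_0^ts_i\,dW_i .\tag{14}$$

Change the measure by the stochastic exponential of $\sum_i\int(H_iS_i)\cdot dW_i$. The variables $S_i(t)$ have Gaussian tails uniformly in $t$. So Novikov's criterion applies on short intervals, and the exponential is a martingale.

Under the new measure, $\widetilde W$, $W'$ and $\mathsf W_i=W_i-\int H_iS_i\,dt$ are independent Brownian motions of the filtration. The filtering theorem applies to the stacked system, with diagonal blocks
$$a=-s_iH_i,\qquad b_1=(\tilde s_i,\sqrt{\dot\kappa_i}\,\mathrm{Id}),\qquad b_2=-s_i .$$
For a block diagonal $P$, the Riccati equation becomes
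$$\dot P_i=\tilde s_i\tilde s_i^\top+\dot\kappa_i\,\mathrm{Id}-P_iH_i^\top H_iP_i,\qquad P_i(0)=\epsilon\,\mathrm{Id}.$$
Since $\Sigma_iH_i^\top=s_i$, it is solved by $P_i=\Sigma_i$, and the solution of the full equation is unique. The gain $b_2+PH^\top$ is then zero, so $m\equiv0$.

It follows that $W$ still has Wiener law, and
$$\mathbb E|S_i(t)|^2=\mathbb E\operatorname{tr}\Sigma_i(t)\le n\big(\epsilon+2\,\mathbb E\kappa_i(T)\big).$$
The first and third terms on the right of (14) have total second moment at most $n(\epsilon+\mathbb E\kappa_i(T))$. The asserted bound follows from (14). ∎

**Appendix D. Proof of Lemma 4.1.**

Let $E=\{t\in[0,T]:\Pi+\Pi'\ge1\}$. Let $E_1$ be the set of gates in $[0,T]$ at which the two paths have different tables $a^1$.

Suppose that none of $t,t-\vartheta,\dots,t-(n_0-2)\vartheta$ lies in $E$. For both paths we can trace $a^1(t)=a^2(t-\vartheta)=\cdots$ back to a negative time or to the time $t-(n_0-1)\vartheta<6\vartheta$. The paths agree there, apart from a null set of $t$. Hence $|E_1|\le n_0|E|$.

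Let $\mathrm{In}(t)$ and $\mathrm{Out}(t)$ count the inputs and the outputs of gate $t$ on which the paths differ. Take $t\notin E\cup E_1$. If an output $o$ differs, then $v_o\ne v_o'$, because otherwise its two penalty terms would add up to $2$. So the input assigned to $o$ differs. Likewise, if $v\ne v'$, the input assigned to port $0$ differs. No input is assigned twice, and therefore, for every $t\in[0,T]$,
$$\mathrm{Out}(t)+\mathbf 1\{v\ne v'\}\le\mathrm{In}(t)+(2r^2+1)\mathbf 1_{E\cup E_1}(t).\tag{15}$$

The paths agree at negative times. Every differing input of a gate in $[0,T]$ is thus an output of a gate in $[0,T]$, except for the wires $w^-_{jl}(t)$ with $t>T-\vartheta_j$. For those wires $\psi(t)=1$, so a difference forces $t\in E$.

Translation invariance of Lebesgue measure now gives $\int_0^T(\mathrm{In}-\mathrm{Out})\,dt\le r^2|E|$. Integrating (15) completes the proof. ∎

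**Appendix E. Proof of Lemma 4.2.**

*The code.* Let $\nu=\lceil(\log N/\log\log N)^{1/2}\rceil$, and let $q$ be a power of $2$ in $[2\nu N^{1/\nu},4\nu N^{1/\nu})$. Choose $\mathsf A\subset\mathbb F_q$ with $|\mathsf A|=\lceil N^{1/\nu}\rceil$, and distinct points $z_1,\dots,z_N\in\mathsf A^\nu$. Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character.

Given $\mathsf s$, interpolation on $\mathsf A^\nu$ yields a polynomial $f$ with $\chi(f(z_i))=\mathsf s_i$ for all $i$. Its total degree is at most $\nu(|\mathsf A|-1)\le q-2$.

We have $\sum_{x\in\mathbb F_q}x^k=0$ for $0\le k\le q-2$, so $f$ sums to zero on every line. Hence, on any line through $z_i$, the product of $\chi\circ f$ over the other $q-1$ points equals $\mathsf s_i$. There are at least $q^{\nu-1}$ such punctured lines, and they are disjoint.

*The walks.* Put
$$L=\lceil q^{\nu/D}\rceil,\qquad M=\lfloor L^{D-1}/(4Dq^2)\rfloor .$$
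Since $q=N^{o(1)}$ and $D\ge2$, we have $1\le M\le q^{\nu-1}$ for large $N$.

Let $\iota:\mathbb F_q^\nu\to B$ be a uniformly random injection. Set $m_{\mathsf s}(\iota(x))=\chi(f(x))$, and $m_{\mathsf s}=1$ off the range of $\iota$.

For each $i$, fix $M$ punctured lines through $z_i$ and order the points of each. Join the images of consecutive points by a *leg*, which corrects the coordinates in the order $1,\dots,D$. Mark the $q-1$ visits at which legs begin or end. The resulting walks satisfy (iii) and have distinct terminal vertices.

Consider two distinct legs of the same family, from $P$ to $P'$ and from $R$ to $R'$. They can share an edge in direction $l$ only if
$$P'_j=R'_j\quad(j<l),\qquad P_j=R_j\quad(j>l).$$
The points $P,R$ are images of distinct points, and so are $P',R'$. If the images of distinct points were independent and uniform, this event would have probability $L^{1-D}$. At most four images are involved, so for the random injection its probability is at most $2L^{1-D}$ when $N$ is large.

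A given walk therefore repeats an edge, or shares one with another walk of its family, with probability at most
$$q\cdot Mq\cdot2DL^{1-D}\le\tfrac12 .$$
Delete all such walks. For some $\iota$, at least half of the $NM$ walks remain. This gives (i) and (ii).

Finally, $q^\nu\le(4\nu)^\nu N$, and so
$$\frac M{L^D}\ge\frac c{q^2L}\ge cN^{-1/D}N^{-2/\nu}(4\nu)^{-2-\nu/D}\ge\gamma_N .\qquad∎$$
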